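# Learning Best Paths Beyond Depolarizing Noise: Exact Exponents for End-to-End Benchmarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum network with basic switches must learn its highest-fidelity path from end-to-end benchmarks. Wang et al. bound the cost of this task by a quantity nearly linear in the number of links $L$, assuming that depolarizing parameters multiply along paths. This paper determines how far that guarantee extends without the assumption. We consider acyclic networks with parallel links, weak qubit noise, and a learner that sees only twirled end-to-end channels. Up to logarithms and factors polynomial in the number of nodes and the inverse gap, the worst-case cost is $L$ for depolarizing noise, $L^2$ for Pauli noise, $L^3$ for coherent noise, and $L^5$ for arbitrary qubit noise. The lower bounds hold for adaptive and entangled probes, and with every path fidelity arbitrarily close to one. A single algorithm attains all four exponents. We also show that end-to-end tomography without twirling restores nearly linear dependence on $L$.

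## I. Introduction

Quantum networks carry qubits over noisy links, and two nodes are typically joined by many paths. Measuring a path consumes the same resources that applications need, so the best path should be found with few measurements.

Wang et al. [1] formulate this as an online learning problem. Their path-level algorithm, BeQuP-Path, is intended for switches too simple to take part in benchmarking. For $K$ paths of at most $L_{\max}$ hops, gap $\Delta$ and error probability $\delta$, their bound is at most
$$O\big(L_{\max}\,L\,\Delta^{-2}\log(K/\delta)\big).\tag{1}$$
Treating the paths as unrelated [2] would put $K$ in place of $L$.

The saving comes from a product formula: the depolarizing parameter of a path is taken to be the product of those of its links. This is exact if the links are depolarizing, or if every switch applies random gates [3]. When only the end nodes apply them, it can fail.

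For example, take two hops with $n$ parallel links each. All links depolarize with parameter $\gamma$, except for one dephasing link per hop that has the same fidelity. Every path then has parameter $\gamma^2$, except the path through both dephasing links, which has $\gamma^2+(1-\gamma)^2/2$. Benchmarking the other paths gives no hint of where this one is.

We ask over how many hops a path can be hidden in this way. For qubits the answer is five, and this number governs the cost of learning. Our contributions, all for weak noise in acyclic networks, are:

- A lower bound of $\Omega(L^D\Delta^{-2}\log(1/\delta))$ for twirled feedback and all small $\Delta$, where $D=1,2,3,5$ for depolarizing, Pauli, coherent and arbitrary noise (Section IV).
- An algorithm with the same exponents $D$, up to logarithms and factors polynomial in $1/\Delta$ and the number of nodes (Section V).
- A bound nearly linear in $L$ for arbitrary noise, when the end nodes do not twirl (Section VI).

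## II. Background

### A. Qubit Channels

A qubit channel acts on Bloch row vectors by $r\mapsto rT+c$. Its *Bloch matrix* $T$ is a real $3\times3$ matrix with operator norm $\|T\|\le1$. Bloch matrices multiply under composition. The average fidelity is $(1+p)/2$, where $p=\operatorname{tr}T/3$ is the depolarizing parameter.

### B. Network Benchmarking

Twirling by random Clifford gates turns a channel into the depolarizing channel with the same $p$. Network benchmarking [3] bounces a qubit between two nodes and averages over fresh random gates. A run with $m$ bounces is therefore equivalent to $2m$ uses of the twirled channel, provided both directions have the same parameter, as in [1]. Our hard instances have this symmetry when each link acts backward by $T^\top$.

## III. Model

### A. Network and Noise

The network is a known directed acyclic multigraph with $N$ nodes and $L$ links, each lying on a source–destination path. Link $\ell$ has an unknown Bloch matrix $T_\ell$. A path $k=(\ell_1,\dots,\ell_m)$ has parameter
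$$p(k)=\tfrac13\operatorname{tr}(T_{\ell_1}\cdots T_{\ell_m}).$$

We assume *weak noise*: for some $\theta\in(0,1/10]$,
$$\sum_{\ell\in k}\|T_\ell-I\|\le\theta\quad\text{for every path }k.\tag{2}$$
Every path then has fidelity at least $1-\theta/2$, so no hardness can come from signal decay.

We consider four noise classes.

| Class | Bloch matrices | Algebra $\mathcal A$ | $D$ |
|---|---|---|---|
| Depolarizing | scalar | $\mathbb R$ | 1 |
| Diagonal | diagonal | diagonal matrices | 2 |
| Coherent | rotations | quaternions | 3 |
| Arbitrary | any | $\mathbb R^{3\times3}$ | 5 |

The diagonal class contains all Pauli channels and all four noise models simulated in [1].

### B. Parameter Transformation

Represent link $\ell$ by $X_\ell\in\mathcal A$. Outside the coherent class, let $X_\ell=T_\ell$ and $\tau=\operatorname{tr}/3$.

In the coherent class, let $X_\ell$ be the unit quaternion with positive real part that lifts $T_\ell$, and let $\tau=\operatorname{Re}$. For rotation angle $a\in[0,\pi]$, we have $|X_\ell-1|=2\sin(a/4)\le2\sin(a/2)=\|T_\ell-I\|$. Thus (2) also holds for the $X_\ell$.

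Define $v(k)=\tau(X_{\ell_1}\cdots X_{\ell_m})$. Then $p=v$, or $p=(4v^2-1)/3$ in the coherent class. In both cases $v$ ranks paths as $p$ does, and its gaps are at least a third as large.

### C. Online Learning Problem

A *query* to path $k$ is one use of the depolarizing channel with parameter $p(k)$. It costs one unit per link of $k$. Paths are chosen classically and adaptively. The learner may use quantum memory, entangled inputs and joint measurements, and its local operations are noiseless.

The learner knows the noise class, and knows that the best path exceeds all others in $p$ by at least $\Delta$. Fix $\delta\le1/8$. The *resource complexity* $Q$ is the least budget within which some learner outputs the best path with probability at least $1-\delta$ on every such instance.

## IV. A Path-Level Lower Bound

### A. Instance Design

For $B_1,\dots,B_d\in\mathcal A$ and $J\subseteq[d]$, let $B_J$ be the product of the $B_i$, $i\in J$, in increasing order, with $B_\emptyset=1$. Call $(M;B_1,\dots,B_d)$ a **$d$-needle** if $M$ is invertible and
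$$\tau(MB_J)=0\quad(\emptyset\ne J\subsetneq[d]),\qquad\tau(MB_{[d]})\ne0.$$
For a needle,
$$\tau\Big(M\prod_{i\in J}(1+B_i)\Big)=\tau(M)+\tau(MB_{[d]})\,\mathbf 1\{J=[d]\}.\tag{3}$$
So the perturbations are invisible unless a path meets all $d$ of them.

**Lemma 1.** *There is a 5-needle in $\mathbb R^{3\times3}$ with $\tau(M)=1$, $\tau(MB_{[5]})>0$, and $M$ arbitrarily close to $I$.*

### B. Quantum Resource Complexity Analysis

**Theorem 2 (Lower bound).** *Fix a noise class and $\theta\in(0,1/10]$. There are $c,\Delta_0>0$ such that, for all $n\ge2$, $\Delta\le\Delta_0$ and $\delta\le1/8$, the chain of $D$ hops with $n$ parallel links per hop has*
$$Q\ge c\,n^D\Delta^{-2}\log(1/\delta).$$
*In the diagonal class, Pauli channels suffice.*

Here $L=Dn$ and $K=n^D$. On these chains, benchmarking every path separately is optimal up to a logarithm, and (1) cannot hold in any of the three non-depolarizing classes.

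Parallel links are not essential to the lower bound. Replace each hop by two noiseless binary trees whose leaves are matched by the $n$ links. This gives a simple graph of degree at most four, with the same paths, $L=O(n)$ and $L_{\max}=O(\log n)$.

## V. A Path-Level Algorithm

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### A. Algorithm Design

The algorithm relies on the absence of longer needles.

**Lemma 3.** *There is no 6-needle of complex $3\times3$ matrices.*

**Lemma 4 (Stability).** *For each class there is $\alpha\in(0,1]$ with the following property. Let $q\le35$ and $M,B_1,\dots,B_q\in\mathcal A$, with $\|M-1\|\le1/5$ and $\|B_i\|\le1$. If $|\tau(MB_J)|\le\eta$ whenever $1\le|J|\le D$, then $|\tau(MB_J)|\le C\eta^\alpha$ for every nonempty $J$. In the first three classes, $\alpha=1$.*

*1) Templates.* For each ordered pair of nodes joined by a directed route, fix one such route and call it *canonical*. A *piece* is a single link or a canonical route.

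A *template* is a sequence of $q\le35$ *slots* leading from source to destination. Each slot has fixed endpoints. Its *options* are either all links between those endpoints or just the canonical route. At most $(2N)^{36}$ templates cover all paths made of at most 35 pieces.

*2) The TemplateEst subroutine.* The subroutine keeps a small set $S_i$ of *anchors* in each slot, and imitates every other option by an affine combination of anchors.

> **Algorithm 1: TemplateEst$(\eta)$**
>
> 1. Put one arbitrary option in each $S_i$.
> 2. For every not yet estimated path of the template with at most $D$ non-anchor options, obtain an estimate $\hat v$ with accuracy $\eta$.
> 3. For each non-anchor $\omega$ in each slot $i$, seek weights $(w^\omega_s)_{s\in S_i}$ with $\sum_s w^\omega_s=1$, $\sum_s|w^\omega_s|\le3/2$, and
> $$\Big|\hat v(\omega,y)-\sum_s w^\omega_s\hat v(s,y)\Big|\le3\eta$$
> for every choice $y$ in the other slots with at most $D-1$ non-anchors.
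> 4. If some $\omega$ has no such weights, make one such $\omega$ an anchor and return to Step 2.
> 5. Give each anchor weight one on itself, and output
> $$\tilde v(\omega_1,\dots,\omega_q)=\sum_{s_1,\dots,s_q}w^{\omega_1}_{s_1}\cdots w^{\omega_q}_{s_q}\,\hat v(s_1,\dots,s_q).$$

**Lemma 5 (Accuracy of TemplateEst).** *Let $\eta\le1/2$, and suppose all estimates in Step 2 are accurate. Then Algorithm 1 estimates $O(L^D\log^{35}(1/\eta))$ paths, and $|\tilde v-v|\le C\eta^\alpha$ on the whole template.*

*3) The main algorithm.* Accuracy on the templates extends to all paths.

**Lemma 6 (Extrapolation).** *Take two instances of one class on the same network, both satisfying (2). If their values $v$ differ by at most $\xi$ on all paths of at most 35 pieces, then they differ by at most $N^C\xi$ on every path.*

> **Algorithm 2: Best-path identification**
>
> 1. Run TemplateEst$(\eta)$ on every template.
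> 2. Choose any instance of the class that satisfies (2) and agrees with all outputs to within the error in Lemma 5.
> 3. Output a best path of that instance.

### B. Quantum Resource Complexity Analysis

**Theorem 7 (Upper bound).** *On every acyclic network, under (2), Algorithm 2 with a suitable $\eta$ gives*
$$Q\le C\,L^D\,(N/\Delta)^C\log(L/\delta).$$
*In the depolarizing, diagonal and coherent classes, it gives*
$$Q\le C\,L^D N^C\Delta^{-2}\log^C(N/\Delta)\,\log(L/\delta).$$

Together with Theorem 2, this shows that $D$ is the smallest possible exponent of $L$ in a bound of this form. The bounds are sharpest when the nodes are fixed and the number of parallel links grows, as in the experiments of [1]. In that regime, the dependence on $\Delta$ and $\delta$ also matches up to logarithms in the first three classes.

The exponent of $N$ is large, and we count only quantum resources, not classical computation.

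## VI. Learning the Best Path Without Twirling

The superlinear cost comes from reducing each end-to-end channel to a single number. The end nodes can avoid it without help from the switches.

**Proposition 8.** *Suppose a query gives one use of the untwirled end-to-end channel. On every acyclic network with arbitrary noise satisfying (2),*
$$Q=O\big(L\,L_{\max}^3\,\Delta^{-2}\log(L/\delta)\big).$$

On the five-hop chain, twirling therefore raises the cost from nearly linear in $L$ to order $L^5$.

## VII. Related Works

The closest work is [1], which builds on link selection [2] and network benchmarking [3]. Shen and Zhong [4] show that end-to-end probes have worse variance per consumed pair than link probes. They assume Werner links, so the product formula holds in their model. The failure of that formula for general channels is well known [5]. Our contribution is its exact effect on the exponent of learning.

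Theorem 2 uses the standard bandit change of measure [6] and the standard simulation of a depolarizing channel by a coin. The new ingredient is the family of instances.

Agrawal et al. [7] use rank concentration to test identities for read-once products of invertible $w\times w$ matrices, with exponent $O(w^2)$. Lemma 6 uses a quantitative form of that idea, obtained by Arnoldi orthogonalization. Its canonical routes follow the idea behind test sets for languages [8]. These dimension arguments alone do not give the exponent five.

Algorithm 1 resembles adaptive column selection for tensor completion [9], but needs no incoherence assumption. Its analysis uses the determinant-doubling argument for barycentric spanners [10].

Lemma 3 is related to Paz's problem on the length of matrix algebras [11]. There, a word may be reduced using all shorter words. Here, only its own subsequences are available, so those results do not apply directly. The pattern $A,A,B,B$ in Lemma 1 is suggested by the longest zero-sum-free sequences in $\mathbb Z_3^2$. For a physical instance it must be realized with real matrices and with $M$ near $I$.

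## VIII. Conclusion

For weak noise in acyclic networks, twirled end-to-end feedback has link exponent 1, 2, 3 or 5 according to the noise class, allowing polynomial factors in $N$ and $1/\Delta$. Untwirled feedback has exponent one in every class.

These are worst-case statements, and the gaps in our five-hop instances are very small. We have not determined the optimal power of $1/\Delta$ for arbitrary noise, or whether $N$ can be replaced by $L_{\max}$ in Theorem 7.

## Appendix

### A. Proofs for the Lower Bound

**Proof of Lemma 1.** Let $A=\operatorname{diag}(-1,1,2)$ and
$$M=\begin{pmatrix}1&0&0\\1&3&2\\-1&-2&-1\end{pmatrix},\quad
B=\begin{pmatrix}0&1&1\\3&2&3\\-1&1&2\end{pmatrix},\quad
F=\begin{pmatrix}0&1&2\\-2&0&2\\2&-1&0\end{pmatrix}.$$
The rows of $B^2$ are $(2,3,5)$, $(3,10,15)$ and $(1,3,6)$. Hence $BM$, $B^2M$, $F$ and $BF$ have zero diagonal, while $B^2F$ has diagonal $(4,-12,8)$.

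Take $(B_1,\dots,B_5)=(A,A,B,B,FM^{-1})$. Every $\operatorname{tr}(MB_J)$ equals $\operatorname{tr}(A^iB^jM)$ or $\operatorname{tr}(A^iB^jF)$ with $0\le i,j\le2$. Since $A$ is diagonal, these vanish except possibly for
$$\operatorname{tr}(A^iM)=3,0,0\qquad\text{and}\qquad\operatorname{tr}(A^iB^2F)=0,0,24\qquad(i=0,1,2).$$
So this is a 5-needle.

The matrix $M-I=(0,1,-1)^\top(1,2,2)$ has rank one and square zero. Thus $M$ is similar over $\mathbb R$ to $I+\kappa E_{12}$ for every $\kappa\ne0$. Conjugating all the matrices preserves the traces. ∎

**Proof of Theorem 2.** We first construct an *ordinary* and a *marked* channel for each hop. The all-marked path will have parameter $p_0+\Delta$ and every other path will have $p_0$, where $p_0\in(0,1)$ does not depend on $\Delta$.

*1) Depolarizing, diagonal and arbitrary noise.* Use, respectively, the needle $(I;I)$, the needle $(I;Z,Z)$ with $Z=\operatorname{diag}(-1,-1,2)$, and Lemma 1.

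Put $\gamma=1-\theta/10$. The depolarizing channel $\gamma I$ has a positive definite Choi matrix. So every real matrix close enough to $\gamma I$ is the Bloch matrix of a unital channel, which is a Pauli channel if the matrix is diagonal.

Let the ordinary matrix be $\gamma M$ on hop 1 and $\gamma I$ elsewhere. The marked matrix on hop $i$ is the ordinary one multiplied on the right by $I+tB_i$. For $M$ near $I$ and small $t>0$, these are channels satisfying (2). By (3), $p_0=\gamma^D$ and the gap is $(\gamma t)^D\tau(MB_{[D]})$, which takes every small positive value.

*2) Coherent noise.* Let $M=\cos\phi+u\sin\phi$, where $u=(u_1,u_2,u_3)$ is a unit imaginary quaternion. For $j=1,2,3$ in turn, let $b_j$ be the normalized projection of the $j$th imaginary unit onto
$$\{b:\ \operatorname{Re}(Mb)=0,\ \operatorname{Re}(Mb_ib)=0\text{ for }i<j\}.$$
At $M=1$ these equations are independent and $(b_1,b_2,b_3)=(\mathbf i,\mathbf j,\mathbf k)$. So the $b_j$ are continuous in $M$ near $1$.

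Put $B_j=-2(\operatorname{Re}b_j)b_j$. Then $|1+B_j|=1$, and $\operatorname{Re}(MB_J)=0$ for $|J|=1,2$. The equation $\operatorname{Re}(Mb_j)=0$ gives $\operatorname{Re}b_j=\tan\phi\,\langle u,\operatorname{Im}b_j\rangle$. Since $\mathbf{ijk}=-1$,
$$\operatorname{Re}(MB_1B_2B_3)=8\tan^3\!\phi\,\big(u_1u_2u_3+o(1)\big)$$
as $\phi\to0$, uniformly in $u$.

Fix a small $\phi>0$ and move $u$ from $(1,1,1)/\sqrt3$ to $(1,1,-1)/\sqrt3$. The displayed quantity changes sign, so it takes every small positive value. Use ordinary links $M,1,1$ and marked links $M(1+B_1),\,1+B_2,\,1+B_3$. They satisfy (2) for small $\phi$. By (3), $p_0=(4\cos^2\phi-1)/3$ and every small gap occurs.

*3) Change of measure.* Let $\mathbb P_0$ refer to the network with only ordinary links, and $\mathbb P_k$ to the one in which exactly the links of path $k$ are marked. Their parameters differ only on $k$.

Simulate each query by a fresh Bernoulli$(p)$ coin: transmit the qubit on heads, and replace it by the maximally mixed state on tails. The coins are the only instance-dependent part of the experiment.

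Stop the learner before it exceeds budget $Q$. Under $\mathbb P_0$, at least $K-1\ge K/2$ paths are output with probability at most $1/2$. One of them, $k$, is queried at most $2Q/K$ times in expectation. Under $\mathbb P_k$, it is output with probability at least $1-\delta$.

Apply the chain rule for relative entropy to the transcript including the coins, and then apply data processing. With $\operatorname{kl}$ the binary relative entropy,
$$\frac{2Q}{K}\operatorname{kl}(p_0,p_0+\Delta)\ge\operatorname{kl}(\tfrac12,1-\delta)\ge\tfrac12\log\frac1{4\delta}\ge\tfrac16\log\frac1\delta.$$
Finally, $\operatorname{kl}(p_0,p_0+\Delta)\le2\Delta^2/(p_0(1-p_0))$ for $\Delta\le(1-p_0)/2$, and $K=n^D$. ∎

### B. Proofs That Longer Needles Do Not Exist

**Proof of Lemma 3.** Suppose $(M;B_1,\dots,B_6)$ is a needle, and put $\lambda(X)=\operatorname{tr}(MX)$. By cyclicity of the trace, $(M;B_2,\dots,B_6,MB_1M^{-1})$ is also a needle. We call this operation rotation.

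*Step 1: For consecutive matrices $A,B$ of a 6-needle, every $R=AB+aA+bB+cI$ has rank at least two.*

Rotate so that $(A,B)=(B_1,B_2)$. For nonempty $J\subseteq\{3,4,5,6\}$, the value $\lambda(RB_J)$ is nonzero exactly when $J=\{3,4,5,6\}$. If $R$ has rank at most one, write $MR=xw^\top$, so that $\lambda(RB_J)=w^\top B_Jx$.

The four vectors $w^\top B_3\cdots B_j$, $3\le j\le6$, satisfy a nontrivial linear relation. Let $j$ be the largest index with a nonzero coefficient, and multiply the relation on the right by $B_{j+1}\cdots B_6x$. Exactly one term is nonzero, a contradiction.

*Step 2: Three consequences for consecutive $A,B$.*

(a) They are not simultaneously triangularizable. If both were upper triangular, $(A-A_{11}I)(B-B_{22}I)$ would kill the first two basis vectors, contradicting Step 1.

(b) The matrices $I,A,B,AB$ are independent. A relation involving $AB$ contradicts Step 1. Any other relation makes $A$ and $B$ commute, contradicting (a).

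(c) They cannot have both a common left eigenvector $y$ and a common right eigenvector $z$.

To prove (c), note that if $y^\top z=0$, the flag $\langle z\rangle\subset\ker y^\top$ contradicts (a). Otherwise both matrices preserve the decomposition $\ker y^\top\oplus\langle z\rangle$. Subtract scalars to obtain $A',B'$ that vanish on $z$, and view these as $2\times2$ matrices. By (b), $A',B',A'B'$ span a hyperplane of $\mathbb C^{2\times2}$.

By Step 1, the polynomial $\det(A'B'+aA'+bB')$ in $(a,b)$ has no zero, so it is constant. Its linear and quadratic parts therefore vanish. This means that $A'$ and $B'$ are orthogonal to the whole hyperplane under the nondegenerate quadratic form $\det$. But the orthogonal complement of a hyperplane is a line, a contradiction.

*Step 3: Some three consecutive matrices have few independent subproducts.*

Let $U$ and $W$ be the spans of the $B_J$ with $J\subseteq\{1,2,3\}$ and $J\subseteq\{4,5,6\}$, respectively. The form $\lambda(XY)$ is nondegenerate on the nine-dimensional matrix space. On $U\times W$ it has rank at most two, since only the empty–empty and full–full pairs can be nonzero. Hence $\dim U+\dim W\le11$.

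After rotating, assume $\dim U\le5$, and write $(A,B,E)=(B_1,B_2,B_3)$. Let
$$H=\operatorname{span}(I,A,B,E,AB,AE,BE).$$
The functional $X\mapsto\lambda(XB_4B_5B_6)$ kills $H$ but not $ABE$. So $ABE\notin H$ and $\dim H\le4$. By (b),
$$H=\operatorname{span}(I,A,B,AB)=\operatorname{span}(I,B,E,BE).\tag{4}$$

*Step 4: Common eigenvectors.*

If $A^2\in\operatorname{span}(I,A)$, then $AH\subseteq H$, which gives $ABE\in H$. So the minimal polynomial $\mu$ of $A$ has degree three.

By (4), $E=P+AP'$ with $P,P'\in\operatorname{span}(I,B)$. Here $P'\ne0$, by (b) applied to $B,E$. Since $A^2P'=AE-AP\in H$, there is a nontrivial relation $g(A)+h(A)B=0$ with $\deg g,\deg h\le2$. As $\deg\mu=3$, we have $h\ne0$.

The polynomials $f$ with $f(A)B\in\mathbb C[A]$ form an ideal containing $h$ and $\mu$. It therefore contains $f_0(x)=\mu(x)/(x-a)$ for some root $a$ of $\mu$. Now $f_0(A)B$ lies in $\mathbb C[A]$ and is annihilated by $A-aI$, so it is a scalar multiple of $f_0(A)$. Any nonzero row of $f_0(A)$ is then a common left eigenvector of $A$ and $B$.

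The same argument applied to $(E^\top,B^\top,A^\top)$ gives a common right eigenvector of $B$ and $E$. By (4), it is also an eigenvector of $A$. This contradicts (c). ∎

**Proof of Lemma 4.** Consider the first three classes. We claim that no $D+1$ elements $B_i$ of norm one satisfy $\tau(MB_J)=0$ for all $1\le|J|\le D$.

- For scalars, $MB_1\ne0$.
- For diagonal matrices, $\tau(MXY)$ is an inner product. Then $I,B_1,B_2,B_3$ would be four nonzero orthogonal vectors in dimension three.
- For quaternions, put $B_0=1$. The symmetric $5\times5$ matrix $(\operatorname{Re}B_iB_j)$ has rank at most four. Its off-diagonal entries would have modulus at most $|M-1|\le1/5$. Its diagonal entries $2(\operatorname{Re}B_i)^2-1$ would have modulus at least $23/25$. It would thus be strictly diagonally dominant, hence invertible.

By compactness, one of these traces always has modulus at least an absolute constant $c>0$.

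Now let $|J|>D$. We may assume $B_i\neq0$ for all $i\in J$. Normalizing $D+1$ of these elements gives $J'\subseteq J$ with $1\le|J'|\le D$ and
$$\eta\ge c\prod_{i\in J'}\|B_i\|\ge c\prod_{i\in J}\|B_i\|\ge\tfrac56c\,|\tau(MB_J)|.$$
This proves the lemma with $\alpha=1$.

For arbitrary noise we use the Łojasiewicz inequality [12, Cor. 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g=0$ implies $f=0$, then $|f|\le C|g|^\alpha$ for some $C$ and $\alpha\in(0,1]$.

Take $f=\max_{J\ne\emptyset}|\tau(MB_J)|$, and let $g$ be the same maximum over $1\le|J|\le5$. Suppose $g=0<f$. A minimal nonempty $J$ with nonzero trace gives a needle of length at least six. Replacing two adjacent matrices by their product shortens a needle by one. So we obtain a 6-needle, contradicting Lemma 3. ∎

### C. Proofs for the Algorithms

We use one expansion twice. Suppose $\sum_i\|X_i-1\|\le0.1$ and $\sum_i\|Y_i-1\|\le0.15$. Define
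$$M=Y_1\cdots Y_q,\qquad B_i=(Y_i\cdots Y_q)^{-1}(X_i-Y_i)\,Y_{i+1}\cdots Y_q.$$
Then $MB_J$ is the product $Y_1\cdots Y_q$ with $Y_i$ replaced by $X_i-Y_i$ for each $i\in J$. Consequently,
$$X_1\cdots X_q=\sum_{J\subseteq[q]}MB_J.\tag{5}$$
Products of consecutive $Y_i$ lie within $e^{0.15}-1<1/5$ of $1$. Hence $\|M-1\|\le1/5$ and $\|B_i\|\le1$.

Also, $\|XX'-1\|\le\|X-1\|+\|X'-1\|$ for contractions. So (2) persists when consecutive links are grouped together.

**Proof of Lemma 5.**

*1) Number of anchors.* Fix a slot with first anchor $s_0$, and let $X_\omega$ be the element of option $\omega$. Let $e_1,\dots,e_\rho$ be the standard basis of $\mathcal A$, where $\rho\le9$.

For the analysis, maintain a basis $y_1,\dots,y_\rho$, initially $y_j=\eta e_j$. When an anchor $\omega$ is added, expand $X_\omega-X_{s_0}$ in this basis. If some coefficient exceeds two in modulus, exchange the corresponding $y_j$ for $X_\omega-X_{s_0}$.

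Each exchange at least doubles the absolute determinant. The determinant starts at $\eta^\rho$ and never exceeds one, because all these vectors have Euclidean norm at most one. So there are at most $9\log_2(1/\eta)$ exchanges.

Between exchanges, new anchors have coordinates in $[-2,2]^\rho$. Divide this cube into cells of side $1/36$. Suppose two such anchors, $s$ and a later $\omega$, share a cell. Then $X_\omega=X_s+\sum_ja_jy_j$ with $\sum_j|a_j|\le1/4$.

Dropping the terms with $y_j=\eta e_j$ leaves an affine combination of earlier anchors. It has total absolute weight at most $3/2$ and lies within $\eta/4$ of $X_\omega$. These weights pass Step 3, since $\eta/4+\eta+3\eta/2\le3\eta$. So $\omega$ would not have been added.

Thus $|S_i|=O(\log(1/\eta))$. Anchor sets only grow, so at most $2^qL^D\prod_i|S_i|$ paths are ever estimated.

*2) Accuracy.* Fix a path $(\omega_1,\dots,\omega_q)$. Apply (5) with $X_i=X_{\omega_i}$ and $Y_i=\sum_sw^{\omega_i}_sX_s$. The output is within $(3/2)^q\eta$ of $\tau(M)$.

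Let $1\le|J|\le D$ and choose $i\in J$. Expand all factors of $MB_J$ other than the $i$th into options. This writes $\tau(MB_J)$ as a combination, of total absolute weight at most $(5/2)^q$, of terms
$$v(\omega_i,y)-\sum_sw^{\omega_i}_sv(s,y),$$
where $y$ has at most $D-1$ non-anchors. By Step 3, each term has modulus at most $6\eta$.

Lemma 4 now gives $|\tau(MB_J)|\le C\eta^\alpha$ for all nonempty $J$. Summing in (5) finishes the proof. ∎

**Proof of Lemma 6.** Represent the two instances together in $\mathcal A\oplus\mathcal A$, which has dimension at most 18. Let $\|\cdot\|$ be the larger of the two component norms. The difference between the two values of a path is the functional $\sigma(X,X')=\tau(X)-\tau(X')$ applied to its product.

*1) A bounded relation.* We claim that if $\|B_i\|\le1$, then
$$B_{[18]}=\sum_{J\subsetneq[18]}a_JB_J\quad\text{with}\quad\sum_J|a_J|\le3^{18}.\tag{6}$$
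Use the Euclidean norm $|\cdot|$, which satisfies $|VB|\le|V|\,\|B\|$. Put $V_0=1$, and let $V_j$ be the component of $V_{j-1}B_j$ orthogonal to $V_0,\dots,V_{j-1}$. The norms $|V_j|$ are nonincreasing, so
$$V_j=V_{j-1}B_j-\sum_{i<j}h_{ij}V_i\quad\text{with}\quad|h_{ij}|\le1.$$
By induction, $V_j$ is $B_{[j]}$ plus a combination of the $B_J$ with $J\subsetneq[j]$, and its total absolute weight is at most $3^j$. Nineteen orthogonal vectors cannot all be nonzero, so $V_{18}=0$. This proves (6).

*2) Recursion.* Let $\mathcal E(j)$ be the largest absolute difference on paths of at most $j$ pieces. Cut a path of $j\ge36$ pieces into 18 blocks, each of at least $\lfloor j/18\rfloor$ pieces. Let $X_i$ be the product along block $i$, and let $Y_i$ be the product along the canonical route with the same endpoints.

Replacing one or more blocks by canonical routes gives a valid path, because the network is acyclic. It has at most $j-\lfloor j/18\rfloor+1\le53j/54$ pieces.

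For $J\subsetneq[18]$, the value $\sigma(MB_J)$ is a signed sum of $2^{|J|}$ differences on such paths. By (5) and (6),
$$\mathcal E(j)\le C\,\mathcal E(\lfloor53j/54\rfloor).$$
Every path has fewer than $N$ links, so $O(\log N)$ iterations reach $\mathcal E(35)\le\xi$. ∎

**Proof of Theorem 7.** Sending $|0\rangle$ through a query and measuring it gives a Bernoulli sample with mean $(1+p)/2$. Also, $v$ is a Lipschitz function of $p\in[0.9,1]$. By Hoeffding's inequality, the $j$th estimate overall can be made $\eta$-accurate, with failure probability $\delta/(2j^2)$, at cost $O(N\eta^{-2}\log(j/\delta))$. All estimates are then accurate with probability at least $1-\delta$.

On this event, the true instance is a valid choice in Step 2 of Algorithm 2. By Lemmas 5 and 6, the chosen instance has error at most $N^C\eta^\alpha$ on every path. Choose $\eta$ so that this equals $\Delta/7$. The gap in $v$ is at least $\Delta/3$, so the output is correct.

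The number of estimates is $O((2N)^{36}L^D\log^{35}(1/\eta))$. Multiplying by the cost of one estimate gives the first bound, and $\alpha=1$ gives the second. ∎

**Proof of Proposition 8.** For each node $u$, fix a route from the source to $u$ and a route from $u$ to the destination. Let $P_u$ and $R_u$ be their Bloch matrices, with empty routes giving $I$.

For each link $\ell=(u,u')$, estimate the end-to-end matrices $P_uR_u$ and $P_uT_\ell R_{u'}$ to accuracy $\eta$. Pauli eigenstate inputs and Pauli measurements achieve this, with probability $1-\delta$, at total cost $O(LL_{\max}\eta^{-2}\log(L/\delta))$. By (2), this determines
$$G_\ell=(P_uR_u)^{-1}P_uT_\ell R_{u'}=R_u^{-1}T_\ell R_{u'}$$
to accuracy $O(\eta)$.

The matrix of a path $(\ell_1,\dots,\ell_m)$ is $R_{\rm source}G_{\ell_1}\cdots G_{\ell_m}$, and $R_{\rm source}$ is among the estimated matrices. Every product of consecutive factors telescopes and has norm at most $10/9$. Substituting the estimates therefore causes error $O\big((1+C\eta)^{m+1}-1\big)$. Taking $\eta=c\Delta/L_{\max}$ for a small absolute $c$ makes this less than $\Delta/2$ on every path. ∎
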